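# Bregman Proximal Minimization with Singular Kernels on General Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior Bregman proximal method minimizes a convex function $f$ over a closed convex set $C\subset\mathbb R^n$ using a *kernel*: a strictly convex, essentially smooth function whose domain has the same interior as $C$. We show that every $C$ with nonempty interior has a real-analytic kernel, infinite on the boundary, whose iterates converge to a minimizer whenever one exists. Here $f$ need only be closed, convex and finite at some interior point, and the stepsizes need only have an infinite sum. If all minimizers lie on the boundary, the limit is the one of least norm. The singularity may be arbitrarily weak, but it cannot be removed. On the semidefinite cone of order at least three, and on a product of two nonpolyhedral Lorentz cones, every kernel that is finite on the cone yields a nonconvergent sequence for some solvable problem. The convergence result extends to inexact steps, Bregman gradient methods and conic multiplier methods.

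**Key words.** Convex programming, proximal methods, Bregman distances, barrier functions, semidefinite programming, multiplier methods.

## 1 Introduction

Let $C\subset\mathbb R^n$ be a closed convex set with nonempty interior $\mathring C$, and let $f$ be a closed proper convex function that is finite at some point of $\mathring C$. Our subject is the problem

$$f_*=\inf\{f(x):x\in C\},\tag{1.1}$$

with solution set $X_*$, and the *Bregman proximal minimization* (BPM) method [CeZ92]

$$x^{k+1}=\arg\min\{f(x)+D_h(x,x^k)/c_k\},\qquad x^1\in\mathring C.\tag{1.2}$$

Here $c_k>0$, $s_k=\sum_{j=1}^kc_j\to\infty$, and $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The *kernel* $h$ is strictly convex and its gradient blows up on the boundary of $C$ (see §2), so the constraint $x\in C$ disappears from the subproblems. We call $h$ *finite* if it is finite on all of $C$. We call it *convergent* if (1.2) converges to a point of $X_*$ for all such $f$, $x^1$ and $\{c_k\}$ with $X_*\ne\emptyset$.

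The standard convergence proofs [CeZ92, ChT93, Eck93] use a finite kernel and the condition of [Bre67]

$$y^k\to y\quad\Longrightarrow\quad D_h(y,y^k)\to0.\tag{1.3}$$

They show, for instance, that the entropy is convergent on the orthant. Kiwiel [Kiw95] admitted kernels that are infinite on the boundary, but his convergence theorem for the iterates still needs a minimizer in $\operatorname{dom}h$ and a version of (1.3). Pauwels [Pau24] proved that, for a compact $C$ and a kernel continuous on $C$, condition (1.3) holds only if $C$ is a polytope.

On the semidefinite cone, the general results give only the optimality of limit points [DoT98, AuT06]. More is known for linear objectives, whose iterates lie on a central path [ISC99, FOS09]. Recent work treats iterate convergence for separable kernels under further assumptions [CFS26], and efficiency estimates for logarithmic barriers [DMT26]. A specially constructed Legendre function for which mirror descent does not converge is given in [BoP22]. To our knowledge, it has remained open whether the semidefinite cones have convergent kernels at all.

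We prove that every $C$ has one. It has the form

$$h(x)=b(x)^{\,1+\kappa|x-a|^2},\qquad\kappa>0,\ a\in\mathbb R^n,\tag{1.4}$$

where $b\ge8$ is any differentiable barrier for $C$ such that $1/b$ is concave. If $X_*$ is nonempty and lies in the boundary of $C$, the iterates converge to the solution nearest to $a$, whatever the starting point and the stepsizes (Theorem 4.3). Given any function $r(s)\to\infty$, the barrier can be chosen so that $f(x^{k+1})-f_*=o(r(s_k)/s_k)$ on all solvable problems (Theorem 4.4). Finite kernels give $O(1/s_k)$.

We also prove that singular kernels cannot be avoided. A product of half-lines, Lorentz cones of dimension at least three and semidefinite cones of order at least three has a finite convergent kernel iff it has no semidefinite factor and at most one Lorentz factor (Theorem 6.2). The negative part covers every finite kernel, even one discontinuous on the boundary, and every prescribed stepsize sequence. Thus, on these cones, no weakening of (1.3) can save the classical theory.

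Selection of the least norm solution by a vanishing Tikhonov term is classical [Att96, LeM96]. There the objective is perturbed according to a schedule. In (1.4) neither the objective nor the kernel changes with $k$: the weight of $|x-a|^2$ in $\ln h$ grows because $x$ approaches the boundary. Our counterexamples exploit tangential approach to the boundary, which was identified in [Pau24] as the reason why (1.3) fails. We give no rate for the iterates and make no claim about numerical efficiency.

In §2 we define a class of selecting kernels and show that it contains (1.4). An inexact BPM method is described in §3, and its convergence is proved in §4. In §5 we construct nonconvergent sequences for finite kernels, and in §6 we classify the standard cones. Multiplier methods are discussed in §7. One technical lemma is proved in the Appendix.

We use the terminology of [Roc70]. Thus $h^*$ is the conjugate of $h$, $\partial_\epsilon f$ is the $\epsilon$-subdifferential, $\delta_C$ is the indicator function of $C$, and $\operatorname{bd}C$ is its boundary. We write $f_C=f+\delta_C$ and $t_+=\max\{t,0\}$. The space $\mathbb S^n$ of symmetric matrices carries the trace inner product, and $\mathbb S^n_+$ is its semidefinite cone. All Euclidean norms are denoted by $|\cdot|$.

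## 2 $S$-functions

**Definition 2.1.** A closed proper convex function $h$ is a *kernel* on $C$ if $\mathring C\subset\operatorname{dom}h\subset C$, $h$ is strictly convex on $\operatorname{dom}h$, and $h$ is essentially smooth. It is *finite* if $\operatorname{dom}h=C$.

For a kernel, $\partial h$ is empty outside $\mathring C$, and $\nabla h$ is a homeomorphism of $\mathring C$ onto the interior of $\operatorname{dom}h^*$, with inverse $\nabla h^*$ [Roc70, Thms 26.1 and 26.5]. Since $D_h(u,x)$ may be infinite for $u\in\operatorname{bd}C$, we drop its term $h(u)$ and define, for $u\in C$ and $x\in\mathring C$,

$$E_h(u,x)=\langle\nabla h(x),x-u\rangle-h(x)=h^*(\nabla h(x))-\langle\nabla h(x),u\rangle.\tag{2.1}$$

This is always finite, and $E_h(u,x)=D_h(u,x)-h(u)\ge-h(u)$ if $u\in\operatorname{dom}h$. Let

$$\mathcal L_h(u,\alpha)=\{x\in\mathring C:E_h(u,x)\le\alpha\}.$$

**Lemma 2.2.** *Let $h$ be a kernel and $u\in\mathring C$. Then $h^*-\langle\cdot,u\rangle$ has compact level sets, and each bounded subset of $\mathcal L_h(u,\alpha)$ lies in a compact subset of $\mathring C$.*

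**Proof.** If $h\le M$ on the closed ball of radius $\delta$ around $u$, then $h^*(\gamma)-\langle\gamma,u\rangle\ge\delta|\gamma|-M$. Hence $\nabla h$ is bounded on $\mathcal L_h(u,\alpha)$, whereas $|\nabla h|\to\infty$ at $\operatorname{bd}C$. $\square$

**Definition 2.3.** A kernel $h$ is an *$S$-function* (*selecting function*) with anchor $a\in\mathbb R^n$ if

- (a) $h$ is strongly convex, so that $D_h(x,y)\ge\sigma|x-y|^2/2$ for some $\sigma>0$.
- (b) $\mathcal L_h(u,\alpha)$ is bounded for all $u\in C$ and $\alpha\in\mathbb R$.
- (c) If $u\in C$, $\alpha\in\mathbb R$ and $v\in\operatorname{bd}C\cap\operatorname{cl}\mathcal L_h(u,\alpha)$, then $\langle v-a,v-u\rangle\le0$.

Condition (c) takes the place of (1.3). It lets a level set of $E_h(u,\cdot)$ touch the boundary only at $u$ and at points closer to the anchor than $u$.

**Definition 2.4.** A differentiable function $b:\mathring C\to[8,\infty)$ is an *admissible barrier* if $1/b$ is concave and $b(x)\to\infty$ as $x$ tends to any point of $\operatorname{bd}C$.

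**Theorem 2.5.** *Let $b$ be an admissible barrier and $\omega(x)=1+\kappa|x-a|^2$ with $\kappa>0$. Put $h=b^{\omega}$ on $\mathring C$ and $h=\infty$ elsewhere. Then $h$ is an $S$-function with anchor $a$. So is $h_0+\delta h$, for any $\delta>0$ and any closed convex $h_0$ that is finite on $C$ and differentiable on $\mathring C$.*

**Proof.** Let $B=\ln b\ge2$ and $\theta=\ln8-2>0$. The function $t\mapsto-1/\ln t$ is increasing and concave on $(0,e^{-2}]$. Composing it with $e^\theta/b$ shows that $1/(B-\theta)$ is positive and concave. Since $\omega(x)/s$ is convex in $(x,s)$ and decreasing in $s>0$, the product $\omega(B-\theta)$ is convex. Hence $g=\omega B$ is positive and strongly convex. Then $e^g-g$ is convex, so $h=e^g$ is strongly convex. As $h\ge b$, the function $h$ is closed. It is differentiable on its open domain, and is therefore a kernel.

Let $x\in\mathring C$. Concavity and positivity of $\varphi=1/b$ give $\varphi(x)+\langle\nabla\varphi(x),u-x\rangle\ge0$ for all $u\in\mathring C$, and hence for all $u\in C$. This means that $\langle\nabla B(x),x-u\rangle\ge-1$. Thus

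$$E_h(u,x)=h(x)\left[\langle\nabla g(x),x-u\rangle-1\right]\ge h(x)\left[2\kappa B(x)\langle x-a,x-u\rangle-\omega(x)-1\right].$$

Since $h\ge1$, every $x\in\mathcal L_h(u,\alpha)$ satisfies

$$\langle x-a,x-u\rangle\le\frac{2+\alpha_++\kappa|x-a|^2}{2\kappa B(x)}.\tag{2.2}$$

The right side is at most $|x-a|^2/4$ plus a constant, which gives (b). It tends to zero as $x\to v\in\operatorname{bd}C$, which gives (c). The last assertion follows from $E_{h_0+\delta h}(u,x)\ge\delta E_h(u,x)-h_0(u)$. $\square$

Call $\varphi:\mathring C\to(0,\infty)$ a *defining function* of $C$ if it is concave, differentiable, and tends to zero at every point of $\operatorname{bd}C$.

**Lemma 2.6.** (a) *Every $C$ has a real-analytic defining function.*

(b) *If $\varphi$ is a defining function, then $b=8+\ln(1+1/\varphi)$ is admissible.*

(c) *Let $r(s)\to\infty$ as $s\to\infty$. There is an increasing real-analytic function $\chi$ on $(0,\infty)$ such that $1/\chi(s^{-2})\le\ln r(s)$ for large $s$, and $b=1/(\chi\circ\varphi)$ is admissible for every defining function $\varphi$.*

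**Proof.** (a) We use a variant of the integral behind the universal barrier of [NeN94]. Assume $0\in\mathring C$, so that the polar set $P=\{v:\langle v,x\rangle\le1\ \forall x\in C\}$ is compact. With $dv$ the uniform probability measure on $P$ in its affine hull, put

$$\varphi(x)=\Big(\int_P(1-\langle v,x\rangle)^{-n-1}dv\Big)^{-1/(n+1)}.$$

This function is positive and real-analytic on $\mathring C$. It is concave by the reverse Minkowski inequality. Given $\bar x\in\operatorname{bd}C$, pick $\bar v\in P$ with $\langle\bar v,\bar x\rangle=1$. For $0<t<1$, the set $\bar v+t(P-\bar v)$ has measure at least $t^n$, and on it $1-\langle v,\bar x\rangle=O(t)$. So the integral is infinite at $\bar x$, and Fatou's lemma gives $\varphi(x)\to0$ as $x\to\bar x$.

(b) We have $1/b=-1/\ln\tilde\varphi$, where $\tilde\varphi=e^{-8}\varphi/(1+\varphi)$ is concave and less than $e^{-2}$.

(c) Choose $t_j\downarrow0$ such that $\ln r(t^{-1/2})\ge2^{j+5}$ for $0<t\le t_j$, and let

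$$\chi(t)=\frac18\sum_{j=1}^\infty2^{-j}\frac t{t+t_j}.$$

Then $\chi$ is real-analytic, increasing and concave, $\chi\le1/8$ and $\chi(0+)=0$. For $t\in[t_{j+1},t_j]$, the term with index $j+1$ gives $\chi(t)\ge2^{-j-5}\ge1/\ln r(t^{-1/2})$. $\square$

**Examples 2.7.** 1. If $F$ is a $\nu$-self-concordant barrier for $C$, then $\exp(-F/\nu)$ is concave [NeN94], and hence is a defining function.

2. For $C=\mathbb S^n_+$ we may take $\varphi(X)=(\det X)^{1/n}$. This gives the $S$-function

$$h(X)=\Big[8+\ln\big(1+(\det X)^{-1/n}\big)\Big]^{1+\kappa|X|^2}\tag{2.3}$$

with anchor $0$. Its gradient has the form $\alpha X-\beta X^{-1}$ with scalars $\alpha,\beta>0$ depending on $X$. So evaluating $\nabla h^*$ requires one eigenvalue decomposition and the solution of two scalar equations.

3. The von Neumann entropy $\operatorname{tr}(X\ln X-X)$ becomes an $S$-function when any positive multiple of (2.3) is added to it.

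## 3 An inexact BPM method

The following hypotheses are in force in §§3–4.

**Assumption 3.1.** (i) $f$ is closed proper convex and $\operatorname{dom}f\cap\mathring C\ne\emptyset$.

(ii) $h$ is a kernel on $C$.

(iii) $c_k>0$ and $s_k=\sum_{j=1}^kc_j\to\infty$.

(iv) $\eta_k\ge0$ and $\sum_k\eta_k<\infty$.

Given $x^k\in\mathring C$, the *inexact method* finds $x^{k+1}\in\mathring C$, $p^{k+1}$ and $\epsilon_k\ge0$ such that

$$c_kp^{k+1}+\nabla h(x^{k+1})-\nabla h(x^k)=0,\tag{3.1}$$

$$p^{k+1}\in\partial_{\epsilon_k}f_C(x^{k+1}),\tag{3.2}$$

$$c_k\epsilon_k\le D_h(x^{k+1},x^k)+\eta_k.\tag{3.3}$$

Conditions (3.1)–(3.2) are those of [Kiw95]. Criterion (3.3) combines the summable errors of that paper with a relative error in the spirit of [SoS00]. Descent is not required.

The *exact method* (1.2) has $\epsilon_k=\eta_k=0$. It is well defined if $f_*>-\infty$ or $h$ is strongly convex. Indeed, the objective in (1.2) is then inf-compact, and by (i) and the sum rule its minimizer lies in $\mathring C$ and satisfies (3.1)–(3.2); cf. [Kiw95, Lem. 3.3].

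**Example 3.2.** Let $h$ be strongly convex with modulus $\sigma$. Let $f=f_1+f_2$, where $f_1$ is finite and convex and $f_2$ is closed and convex. Consider the step

$$x^{k+1}=\arg\min\{\langle q^k,x\rangle+f_2(x)+D_h(x,x^k)/c_k\},\qquad q^k\in\partial f_1(x^k).$$

It satisfies (3.1)–(3.2) with $\epsilon_k=f_1(x^{k+1})-f_1(x^k)-\langle q^k,x^{k+1}-x^k\rangle$.

If $f_1$ is differentiable, $Lh-f_1$ is convex on $\mathring C$ and $c_k\le1/L$, then (3.3) holds with $\eta_k=0$. This is the Bregman proximal gradient method [BBT17].

If $f_1$ is $L$-Lipschitz, then $\epsilon_k\le2L|x^{k+1}-x^k|$, so (3.3) holds with $\eta_k=2L^2c_k^2/\sigma$. This covers mirror descent [BeT03] with $\sum_kc_k^2<\infty$.

## 4 Convergence with $S$-functions

We start from the three-point identity of [ChT93], in which the value $h(u)$ cancels.

**Lemma 4.1.** *For all $u\in C$ and all $k$,*

$$E_h(u,x^{k+1})-E_h(u,x^k)+D_h(x^{k+1},x^k)=c_k\langle p^{k+1},u-x^{k+1}\rangle\le c_k[f(u)-f(x^{k+1})+\epsilon_k],\tag{4.1}$$

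$$E_h(u,x^{k+1})\le E_h(u,x^k)+c_k[f(u)-f(x^{k+1})]+\eta_k.\tag{4.2}$$

*Moreover, $\liminf_kf(x^k)=f_*$. For the exact method, $f(x^k)\downarrow f_*$ and*

$$f(x^{k+1})-f(u)\le D_h(u,x^1)/s_k\qquad\forall u\in\operatorname{dom}h.\tag{4.3}$$

**Proof.** Relation (4.1) follows from (2.1), (3.1) and (3.2), and (4.2) then follows from (3.3). For $u\in\operatorname{dom}h\cap\operatorname{dom}f$, summing (4.2) gives

$$\sum_{j=1}^kc_j[f(x^{j+1})-f(u)]\le D_h(u,x^1)+\sum_j\eta_j.$$

Hence $\liminf_kf(x^k)\le\inf_{\mathring C}f$. This infimum equals $f_*$, by convexity of $f$ on segments ending at a point of $\operatorname{dom}f\cap\mathring C$. The exact method has $f(x^{k+1})\le f(x^k)$, which gives the remaining claims. $\square$

The next lemma uses a last-visit argument familiar from subgradient methods.

**Lemma 4.2.** *If $h$ is strongly convex, then every limit point of $\{x^k\}$ lies in $X_*$.*

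**Proof.** Fix $t>f_*$. By Lemma 4.1, $f(x^j)\le t$ for infinitely many $j$. For large $l$, let $j=j(l)$ be the last such index with $j\le l$, so that $j(l)\to\infty$. Summing (4.2) with $u=x^j$ over $j\le k<l$ gives

$$\sigma|x^j-x^l|^2/2\le D_h(x^j,x^l)\le\sum_{k\ge j}\eta_k.$$

Thus $|x^l-x^{j(l)}|\to0$. Since $f_C$ is closed, it is at most $t$ at every limit point. $\square$

We can now prove the main convergence result.

**Theorem 4.3.** *Let Assumption 3.1 hold, let $h$ be an $S$-function with anchor $a$, and let $\{x^k\}$ satisfy (3.1)–(3.3).*

(a) *If $X_*\cap\mathring C\ne\emptyset$, then $\{x^k\}$ converges to a point of $X_*\cap\mathring C$.*

(b) *If $\emptyset\ne X_*\subset\operatorname{bd}C$, then $\{x^k\}$ converges to the point of $X_*$ nearest to $a$.*

(c) *If $X_*=\emptyset$, then $|x^k|\to\infty$.*

**Proof.** Part (c) follows from Lemma 4.2. For $u\in X_*$, (4.2) gives $\{x^k\}\subset\mathcal L_h(u,\alpha)$ with $\alpha=E_h(u,x^1)+\sum_k\eta_k$. So in cases (a) and (b) the sequence is bounded. Let $v$ be any of its limit points. By Lemma 4.2, $v\in X_*$.

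(a) Taking $u\in X_*\cap\mathring C$, we get $v\in\mathring C$ from Lemma 2.2. Hence $D_h(v,x^k)\to0$ along a subsequence. By (4.2), $D_h(v,x^{k+1})\le D_h(v,x^k)+\eta_k$, so $D_h(v,x^k)\to0$ along the whole sequence. Thus $x^k\to v$.

(b) Let $u$ be the projection of $a$ onto $X_*$, so that $\langle u-a,v-u\rangle\ge0$. Definition 2.3(c) gives $\langle v-a,v-u\rangle\le0$. Subtraction yields $|v-u|^2\le0$. $\square$

**Theorem 4.4.** *Let $C$ be any closed convex set with nonempty interior, let $a\in\mathbb R^n$, and let $r(s)\to\infty$ as $s\to\infty$. Then $C$ has a real-analytic $S$-function with anchor $a$ for which the exact method satisfies*

$$f(x^{k+1})-f_*=o\big(r(s_k)/s_k\big)$$

*whenever Assumption 3.1 holds and $X_*\ne\emptyset$. In particular, $C$ has a convergent kernel.*

**Proof.** Take $h=b^\omega$ with $b=1/(\chi\circ\varphi)$ from Lemma 2.6(a,c). Fix $u\in X_*$ and $w\in\operatorname{dom}f\cap\mathring C$. For large $k$, let $u^k=u+(w-u)/s_k\in\mathring C$. By (4.3) and convexity,

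$$s_k[f(x^{k+1})-f_*]\le f(w)-f_*+D_h(u^k,x^1)=h(u^k)+O(1).\tag{4.4}$$

Concavity and positivity of $\varphi$ give $\varphi(u^k)\ge\varphi(w)/s_k\ge s_k^{-2}$ for large $k$. Hence $b(u^k)\le\ln r(s_k)$. Since $\omega(u^k)$ is bounded, $h(u^k)=o(r(s_k))$. The kernel is convergent by Theorems 2.5 and 4.3. $\square$

For the explicit barrier of Lemma 2.6(b), the estimate (4.4) gives $f(x^{k+1})-f_*=O((\ln s_k)^{\omega(u)}/s_k)$ for each $u\in X_*$.

**Remark 4.5.** A singularity alone does not suffice. Let $C=\mathbb R^2_+$ and $h=-\ln x_1-\ln x_2$, and let $f$ be the closure of $x_2^2/x_1$, which vanishes on a boundary ray. With $t_k=c_kf(x^{k+1})$, the exact method gives $x_1^{k+1}=(1+t_k)x_1^k$ and $x_2^{k+1}=(1-2t_k)x_2^k$. If $\sum_kt_k$ were finite, $\{x^k\}$ would converge to an interior point, contradicting $f(x^k)\to0$. Hence $x_1^k\to\infty$.

## 5 Divergence with finite kernels

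We treat two cones at once. In both cases $K$ is the set of positive semidefinite elements of a space $\mathbb E$ of symmetric matrices

$$X=\begin{pmatrix}Y&M(y)\\M(y)^T&Z\end{pmatrix},\qquad Y\in\mathbb Y,\quad y\in\mathbb R^2,$$

and we write $z=\operatorname{tr}Z$.

- *Case I.* $\mathbb Y=\mathbb S^2$, $M(y)$ is the column $y$, and $Z$ is a scalar. Then $K=\mathbb S^3_+$.
- *Case II.* $Y$ and $Z$ are diagonal $2\times2$ matrices and $M(y)=\operatorname{diag}(y)$. Then $K$ is isomorphic to $\mathbb S^2_+\times\mathbb S^2_+$.

For $Y\in\mathbb Y$ and $\xi\in\mathbb R^2$, let $X(Y,\xi)=[I\ \ M(\xi)]^T\,Y\,[I\ \ M(\xi)]$. This matrix has $y=Y\xi$ and $z=\xi^TY\xi$.

**Assumption 5.1.** $C$ is a closed convex subset of $K$ that contains all points of $K$ near $0$, $h$ is a finite kernel on $C$, $c_k>0$ and $\sum_kc_k=\infty$.

We shall drive the iterates to the face $\{z=0\}$ by penalizing violations of $z\le\rho y_i$ with $\rho\downarrow0$. When $\rho$ decreases slowly, $h^*(\nabla h(X^k))$ hardly changes, and the part of the face that is approached depends on $i$. Alternating between $i=1$ and $i=2$ then prevents convergence.

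We first normalize $h$. Choose a nonempty open set $\mathcal Y\subset\mathbb Y$ of positive definite matrices with nonnegative entries, so close to $0$ that $X(Y,\xi)\in C$ for $Y\in\mathcal Y$ and $|\xi|<1$. Let $\mathcal D$ be a countable dense subset of $\mathcal Y$. For each $Y\in\mathcal D$, the function $\xi\mapsto h(X(Y,\xi))$ is finite and lower semicontinuous on the open unit disc, so its continuity points form a residual set. By Baire's theorem these functions have a common continuity point $\bar\xi$.

The congruence $X\mapsto UXU^T$ with $U=\left(\begin{smallmatrix}I&0\\M(\bar\xi)^T&I\end{smallmatrix}\right)$ preserves $\mathbb E$ and $K$, and maps $X(Y,\xi)$ to $X(Y,\xi+\bar\xi)$. The method (1.2) is invariant under linear changes of variables. Hence we may assume that $g(Y)=h(X(Y,0))$ is finite on $\mathcal Y$ and

$$\lim_{\xi\to0}h(X(Y,\xi))=g(Y)\qquad\forall Y\in\mathcal D.\tag{5.1}$$

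The function $g$ is closed, strictly convex on its domain, and continuous on $\mathcal Y$. Choose $Y^0\in\mathcal Y$ at which it is differentiable [Roc70, Thm 25.5], and put $A^0=\nabla g(Y^0)$ and $G=g^*(A^0)$. Since $g^*$ is essentially smooth [Roc70, Thm 26.3], it is continuously differentiable near $A^0$, with $\nabla g^*(A^0)=Y^0$. For $\tau>0$ and $\beta\in\mathbb R^2$, let

$$A=A^0-\operatorname{diag}(\tau,0),\qquad A_\beta=A+M(\beta)M(\beta)^T,\qquad\mathcal B=\{\beta:\beta^TY^0\beta\le\tau(1+Y^0_{11})\}.$$

We have $A_\beta-A^0=O(\tau)$ on $\mathcal B$. Fix $\tau$ so small that $Y_\beta=\nabla g^*(A_\beta)$ exists and lies in $\mathcal Y$ for all $\beta\in\mathcal B$. Finally, for $T>0$ define $\Gamma(\beta,T)\in\mathbb E$ by

$$\langle\Gamma(\beta,T),X\rangle=\langle A,Y\rangle+2\sqrt T\langle\beta,y\rangle-Tz\qquad\forall X\in\mathbb E.\tag{5.2}$$

The following lemma is proved in the Appendix.

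**Lemma 5.2.** *Let $\Gamma^j=\Gamma(\beta^j,T_j)$ with $T_j\to\infty$.*

(a) *If $h^*(\Gamma^j)\le G+\tau$ for all $j$, then $\{\beta^j\}$ is bounded and its limit points lie in $\mathcal B$.*

(b) *If $\beta^j\to\beta\in\mathcal B$, then for large $j$ we have $\Gamma^j=\nabla h(X^j)$ with $X^j\in\mathring C$, and*

$$h^*(\Gamma^j)\to g^*(A_\beta),\qquad X^j\to X(Y_\beta,0),\qquad\sqrt{T_j}\,y^j\to Y_\beta\beta,\qquad\sqrt{T_j}\,z^j\to0.$$

With $e^1,e^2$ the unit vectors of $\mathbb R^2$, define the compact sets

$$S_i(\zeta)=\{X(Y_\beta,0):\beta\in\mathcal B\cap\mathbb R_+e^i,\ |g^*(A_\beta)-G|\le\zeta\},\qquad i=1,2.$$

**Lemma 5.3.** *There exist $\zeta\in(0,\tau]$, $T_1>0$ and a vector $\beta^1>0$ such that:*

(a) *The sets $S_1=S_1(\zeta)$ and $S_2=S_2(\zeta)$ are disjoint.*

(b) *The closed set $\Omega=\{\Gamma(\beta,T):T\ge T_1,\ h^*(\Gamma(\beta,T))\le G+\tau\}$ lies in $\nabla h(\mathring C)$.*

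(c) *$\Gamma^1=\Gamma(\beta^1,T_1)$ satisfies $|h^*(\Gamma^1)-G|<\zeta$, and $X^1=\nabla h^*(\Gamma^1)$ satisfies $z\le y_i$ for $i=1,2$.*

**Proof.** (a) On $\mathcal B\cap\mathbb R_+e^1$, the derivative of $g^*(A_\beta)$ with respect to $\beta_1^2$ is $(Y_\beta)_{11}>0$, and $A_\beta=A^0$ for $\beta=\sqrt\tau e^1$. Hence $S_1(0)=\{X(Y^0,0)\}$. For $\beta\in\mathcal B\cap\mathbb R_+e^2$ we have $A_\beta\ne A^0$, so $Y_\beta\ne Y^0$ because $\partial g(Y^0)=\{A^0\}$. Thus $S_1(0)\cap S_2(0)=\emptyset$. By compactness, this persists for small $\zeta>0$.

(b) This holds for all large $T_1$. Otherwise there would be a sequence as in Lemma 5.2(a) lying outside $\nabla h(\mathring C)$, contrary to Lemma 5.2(b).

(c) The point $\sqrt\tau e^1$ is interior to $\mathcal B$. Choose $\beta^1>0$ in $\mathcal B$ near it, with $|g^*(A_{\beta^1})-G|<\zeta$. Since $Y_{\beta^1}\beta^1>0$, Lemma 5.2(b) gives (c) for large $T_1$. $\square$

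We now introduce the objectives. Let $J=\{1,2\}\times(\mathbb Q\cap(0,1])$. For nonnegative $\lambda\in\ell^1(J)$, put

$$f_\lambda(X)=\frac12\sum_{(i,\rho)\in J}\lambda_{i,\rho}\,(z-\rho y_i)_+^2.$$

This function is convex and nonnegative, has a Lipschitz gradient, and vanishes at $0\in C$. Let $X^k=X^k(\lambda)$ be the exact BPM iterates for $f_\lambda$, started at $X^1$. Put $\Gamma^k=\nabla h(X^k)$ and $H_k(\lambda)=h^*(\Gamma^k)$. By Lemma 4.1, $f_\lambda(X^k)\to0$.

**Lemma 5.4.** (a) *For each $k$, $X^k$ and $H_k$ depend continuously on $\lambda$.*

(b) *$\{H_k\}$ is nonincreasing, with a finite limit $H_\infty(\lambda)$. If $W\in C$ and $f_\lambda(W)=0$, then $\{D_h(W,X^k)\}$ is nonincreasing and*

$$H_\infty\ge H_k-2D_h(W,X^k)\qquad\forall k.\tag{5.3}$$

(c) *$\Gamma^k=\Gamma(\beta^k,T_k)\in\Omega$, where*

$$0\le\sqrt{T_{k+1}}\,\beta_i^{k+1}-\sqrt{T_k}\,\beta_i^k\le(T_{k+1}-T_k)/2,\qquad i=1,2.$$

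*The first inequality is strict only if $z^{k+1}>\rho y_i^{k+1}$ for some $\rho$ with $\lambda_{i,\rho}>0$.*

**Proof.** (a) Use induction on $k$. As $\lambda'\to\lambda$, the objective in (1.2) is perturbed by functions that tend to zero uniformly on bounded sets. By closedness and uniqueness, the perturbed minimizers over a closed ball around $X^{k+1}(\lambda)$ converge to its center. By convexity they are eventually global minimizers.

(b) We have $H_k=E_h(0,X^k)$ and $\langle\nabla f_\lambda(X),X\rangle=2f_\lambda(X)$. Hence (4.1) with $u=0$ and $u=W$ gives

$$H_k-H_{k+1}=D_h(X^{k+1},X^k)+2c_kf_\lambda(X^{k+1}),$$

$$D_h(W,X^k)-D_h(W,X^{k+1})\ge D_h(X^{k+1},X^k)+c_kf_\lambda(X^{k+1}).$$

Summation yields (5.3). The choice $W=0$ shows that $H_\infty$ is finite.

(c) Let $w_{i,\rho}=c_k\lambda_{i,\rho}(z^{k+1}-\rho y_i^{k+1})_+$. By (5.2), the update $\Gamma^{k+1}=\Gamma^k-c_k\nabla f_\lambda(X^{k+1})$ leaves $A$ unchanged, adds $\sum_{i,\rho}w_{i,\rho}$ to $T$, and adds $\sum_\rho\rho w_{i,\rho}/2$ to $\sqrt T\beta_i$. Also $H_k\le H_1\le G+\tau$. $\square$

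Let $\mathcal F$ be the set of finitely supported $\lambda\ge0$ with $\lambda_{1,1}>0$, $\lambda_{2,1}>0$ and $H_\infty(\lambda)>G-\zeta$. It is nonempty: if only these two weights are positive, then $X^k\equiv X^1$ by Lemma 5.3(c). The next lemma shows that either family of constraints can be tightened without leaving $\mathcal F$.

**Lemma 5.5.** *Let $\lambda\in\mathcal F$, $i\in\{1,2\}$ and $\delta>0$, and let $m\ge2$ be an integer. There is $\mu\in\mathcal F$ such that $\mu\ge\lambda$, $\|\mu-\lambda\|_1<\delta$, $\mu_{i,1/m}>0$, and $\mu_{j,\rho}=\lambda_{j,\rho}$ for $j\ne i$.*

**Proof.** Let $\rho_*$ be the least of $1/m$ and the values $\rho$ in the support of $\lambda$. Choose $W\in\mathring C$ with $z(W)<\rho_*y_j(W)$ for $j=1,2$. For instance, take a small multiple of $X(I,(t,t))+t^2I$ with $t>0$ small. Put $\alpha=\rho_*y_i(W)-z(W)>0$.

Every $\mu$ supported on $\{\rho\ge\rho_*\}$ has $f_\mu(W)=0$. By Lemma 5.4(b,c), its sequence $\{\Gamma^k\}$ lies in the set

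$$\{\Gamma\in\Omega:h^*(\Gamma)-\langle\Gamma,W\rangle\le E_h(W,X^1)\}.$$

This is a compact subset of $\nabla h(\mathring C)$ by Lemmas 2.2 and 5.3(b). Hence one compact convex set $P\subset\mathring C$ contains $W$ and the iterates of all such $\mu$. Let $R=\max_P|y_i|$. For a large integer $N$, put

$$\Delta=(1-1/m)/N,\qquad\rho_l=1-l\Delta,\qquad t_N=R\Delta/\alpha\le1.$$

By uniform continuity of $\nabla h$ on $P$, there are numbers $\theta_N>0$ with $\theta_N\to0$ such that

$$D_h((1-t_N)X+t_NW,X)\le\theta_N/N\qquad\forall X\in P.$$

Suppose that $0\le l<N$, that $\mu$ is supported on $\{\rho\ge\rho_*\}$, and that $\mu_{i,\rho_l}>0$. This is true of $\lambda$ for $l=0$. Let $\bar X\in P$ be a limit point of $\{X^k(\mu)\}$. Then $f_\mu(\bar X)=0$, so $z-\rho_{l+1}y_i\le R\Delta$ at $\bar X$. At $W$ the same linear function is at most $-\alpha$. Therefore $X'=(1-t_N)\bar X+t_NW$ satisfies $z\le\rho_{l+1}y_i$, and $f_\mu(X')=0$ by convexity.

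Let $\mu'$ be obtained by adding $s>0$ to $\mu_{i,\rho_{l+1}}$. Then $f_{\mu'}(X')=0$, so (5.3) gives

$$H_\infty(\mu')\ge H_k(\mu')-2D_h(X',X^k(\mu'))\qquad\forall k.$$

Let $s\downarrow0$, using Lemma 5.4(a), and then let $k\to\infty$ along a subsequence with $X^k(\mu)\to\bar X$. We obtain

$$\liminf_{s\downarrow0}H_\infty(\mu')\ge H_\infty(\mu)-2\theta_N/N.$$

So some $s\in(0,\delta/N)$ gives $H_\infty(\mu')\ge H_\infty(\mu)-3\theta_N/N$.

After $N$ such steps we reach $\rho_N=1/m$, and $H_\infty$ has dropped by at most $3\theta_N$. For large $N$ the result lies in $\mathcal F$. $\square$

Let $\Lambda$ be the closure of $\mathcal F$ in $\ell^1(J)$. By Lemmas 5.3(c) and 5.4(a,b),

$$|H_k(\lambda)-G|\le\zeta\qquad\forall\lambda\in\Lambda,\ \forall k.\tag{5.4}$$

**Lemma 5.6.** *For each $i\in\{1,2\}$, the set of $\mu\in\Lambda$ such that $\operatorname{dist}(X^k(\mu),S_i)\to0$ is dense in $\Lambda$.*

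**Proof.** Let $j=3-i$, $\lambda\in\mathcal F$ and $\delta>0$. Apply Lemma 5.5 successively for $m=2,3,\dots$, with tolerances $2^{-m}\delta$. The limit is a point $\mu\in\Lambda$ within $\delta$ of $\lambda$. It has $\mu_{i,1/m}>0$ for all $m$, and only finitely many of its weights $\mu_{j,\rho}$ are positive. Consider its iterates.

First, $T_k\to\infty$. Otherwise $\{\Gamma^k\}$ converges in $\Omega$ by Lemma 5.4(c), so $X^k\to\bar X\in\mathring C$. Then $f_\mu(\bar X)=0$ gives $z\le y_i/m$ at $\bar X$ for all $m$. This is impossible for a positive definite matrix.

By Lemmas 5.2(a) and 5.4(c), $\{\beta^k\}$ is bounded and nonnegative, with limit points in $\mathcal B$. We claim that $\beta_j^k\to0$. Let $I_j$ be the set of $k$ with $\sqrt{T_k}\beta_j^k>\sqrt{T_{k-1}}\beta_j^{k-1}$. If $I_j$ is finite, the claim follows from $T_k\to\infty$.

Otherwise let $\beta$ be a limit point of $\{\beta^k\}_{k\in I_j}$. By Lemma 5.4(c), along a subsequence converging to $\beta$ we have $z^k>\rho y_j^k$ with one fixed $\rho>0$. Multiplying by $\sqrt{T_k}$ and using Lemma 5.2(b), we get

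$$0\ge(Y_\beta\beta)_j\ge(Y_\beta)_{jj}\,\beta_j.$$

So $\beta_j^k\to0$ along $I_j$. Since $\beta_j^k\le\beta_j^{k-1}$ for $k\notin I_j$, the claim follows.

Thus each limit point $\beta$ of $\{\beta^k\}$ lies in $\mathcal B\cap\mathbb R_+e^i$. By Lemma 5.2(b) and (5.4), the corresponding subsequence of $\{X^k\}$ converges to a point of $S_i$. $\square$

**Theorem 5.7.** *Under Assumption 5.1, there exist $X^1\in\mathring C$ and a convex function $f:\mathbb E\to[0,\infty)$ with Lipschitz gradient and $f(0)=0$, such that the exact BPM sequence has at least two limit points.*

**Proof.** For $i=1,2$ and $l\ge1$, consider

$$\{\lambda\in\Lambda:\operatorname{dist}(X^k(\lambda),S_i)<1/l\text{ for some }k\ge l\}.$$

These sets are open in $\Lambda$ by Lemma 5.4(a), and dense by Lemma 5.6. Since $\Lambda$ is a nonempty complete metric space, some $\lambda$ belongs to all of them. The iterates for $f=f_\lambda$ have a limit point in each of the disjoint compact sets $S_1$ and $S_2$. $\square$

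## 6 Finite kernels on the standard cones

**Corollary 6.1.** *Suppose that an affine subspace $V$ meets $\mathring C$, and that $C\cap V$ is affinely isomorphic to a set satisfying Assumption 5.1. Then $C$ has no finite convergent kernel. For each finite kernel, convergence fails on some solvable problem for any prescribed stepsizes with $\sum_kc_k=\infty$.*

**Proof.** Let $h$ be a finite kernel on $C$. By the sum rule, its restriction to $V$ has exactly one subgradient at each point of $\mathring C\cap V$ and none elsewhere. So the restriction is a finite kernel on $C\cap V$ [Roc70, Thms 23.8 and 26.1]. Extend the function of Theorem 5.7 by $\infty$ outside $V$. $\square$

The corollary applies to $\mathbb S^n_+$ and to $\{X\in\mathbb S^n:0\preceq X\preceq I\}$ for $n\ge3$. It also applies to the set $\{X\in\mathbb S^n_+:\operatorname{tr}X=1\}$ for $n\ge4$, viewed in its affine hull. In each case a block-diagonal section with one free $3\times3$ block will do.

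Recall that the Lorentz cone of dimension $p$ is $\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{p-1}:x_0\ge|\bar x|\}$. For $p=3$ it is isomorphic to $\mathbb S^2_+$.

**Theorem 6.2.** *Let $C$ be a product of half-lines, Lorentz cones of dimension at least three, and cones $\mathbb S^n_+$ with $n\ge3$. Then $C$ has a finite convergent kernel iff it has no semidefinite factor and at most one Lorentz factor.*

**Proof.** If $C$ has a semidefinite factor or two Lorentz factors, then it has an affine section through its interior isomorphic to $\mathbb S^3_+$ or $\mathbb S^2_+\times\mathbb S^2_+$. So Corollary 6.1 applies. On an orthant, $\sum_i\psi(w_i)$ with $\psi(t)=t\ln t-t$ is convergent [Kiw95, Thm 4.6]. It remains to treat $C=L\times\mathbb R^m_+$, where $L$ is a Lorentz cone.

Write $x=(x_0,\bar x,w)$ and $\lambda_\pm=x_0\pm|\bar x|$, and put

$$h(x)=\psi(\lambda_+)+\psi(\lambda_-)+\sum_i\psi(w_i).$$

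On each three-dimensional subspace containing the axis of $L$, the first two terms form the von Neumann entropy on $\mathbb S^2_+$. Hence $h$ is strictly convex on $C$, and it is a finite kernel. With $\hat x=\bar x/|\bar x|$ (any unit vector if $\bar x=0$), the gradient of its $L$-part is $(\ln(\lambda_+\lambda_-),\ \hat x\ln(\lambda_+/\lambda_-))$. It follows that the $L$-part of $D_h(u,x)$ is at least $\lambda_+-2u_0\ln\lambda_+$ plus a constant. So $D_h(u,\cdot)$ has bounded level sets for each $u\in C$.

Let $X_*\ne\emptyset$. By Lemma 4.1, $D_h(u,x^k)$ decreases to a limit $\ell(u)$ for each $u\in X_*$, and $\{x^k\}$ is bounded with limit points in $X_*$. Suppose that $v\ne v'$ are two limit points.

Assume first that some solution has its $L$-component in $\mathring L$. By Lemma 2.2, the $L$-components of the iterates stay in a compact subset of $\mathring L$. Then the subsequence tending to $v$ gives $\ell(v)=0$, and the one tending to $v'$ gives $\ell(v)>0$, a contradiction.

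Otherwise the $L$-components of all solutions lie on one ray $\{t(1,e)/2:t\ge0\}$ with $|e|=1$, and $\lambda_-^k\to0$. Identify each $u\in X_*$ with its coordinates $(t_u,w_u)\in\mathbb R^{1+m}_+$, and let $\tilde x^k=(\lambda_+^k,w^k)$. Let $\tilde D$ be the $D$-function of the entropy on $\mathbb R^{1+m}_+$. The gradient formula gives

$$D_h(u,x^k)=\tilde D(u,\tilde x^k)+\lambda_-^k+t_u\theta_k,\qquad\theta_k=\tfrac12(1-\langle e,\hat x^k\rangle)\ln(\lambda_+^k/\lambda_-^k)\ge0.$$

Along the subsequence tending to $v$, we have $\tilde D(v,\tilde x^k)\to0$ and $\liminf\tilde D(v',\tilde x^k)>0$. Along it, therefore,

$$\ell(v)=\lim t_v\theta_k,\qquad\ell(v')>\limsup t_{v'}\theta_k.$$

In particular $\ell(v')>0$. By symmetry $\ell(v)>0$, so $t_v>0$, and likewise $t_{v'}>0$. Hence $\ell(v')/t_{v'}>\ell(v)/t_v$. Exchanging $v$ and $v'$ gives the opposite inequality, a contradiction. $\square$

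## 7 Conic multiplier methods

Let $C\subset\mathbb R^m$ be a closed convex cone with nonempty interior and polar cone $C^\circ$. Consider the program

$$\text{minimize }f_0(x)\quad\text{subject to }g(x)\in C^\circ,\tag{7.1}$$

where $f_0$ and $\langle\pi,g(\cdot)\rangle$, $\pi\in C$, are finite convex functions on $\mathbb R^n$. Let $L(x,\pi)=f_0(x)+\langle\pi,g(x)\rangle$ and $d(\pi)=\inf_xL(x,\pi)$. Let $\Pi_*$ be the set of maximizers of $d$ on $C$. We assume that $d$ is finite at some point of $\mathring C$.

Let $h$ be an $S$-function on $C$ with anchor $0$. By strong convexity, the penalty function $h^*$ is finite everywhere and has a Lipschitz gradient. If $h$ is real-analytic, so is $h^*$, by the inverse function theorem. The construction of [Kiw95, §7] gives the following method.

**Algorithm 7.1.** Choose $\gamma^1\in\mathbb R^m$ and let $\pi^1=\nabla h^*(\gamma^1)$. At iteration $k$, find an approximate minimizer $x^{k+1}$ of $f_0(x)+h^*(\gamma^k+c_kg(x))/c_k$ such that

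$$\gamma^{k+1}=\gamma^k+c_kg(x^{k+1}),\qquad\pi^{k+1}=\nabla h^*(\gamma^{k+1})$$

satisfy $L(x^{k+1},\pi^{k+1})\le d(\pi^{k+1})+\epsilon_k$.

**Theorem 7.2.** *Let the sequences be generated by Algorithm 7.1 with $\sum_kc_k=\infty$ and $\sum_kc_k\epsilon_k<\infty$. If $\Pi_*=\emptyset$, then $|\pi^k|\to\infty$. Otherwise:*

(a) *$\{\pi^k\}$ converges to a point of $\Pi_*$. This is the element of least norm if $\Pi_*\cap\mathring C=\emptyset$.*

(b) *Every limit point of the averages $\check x^k=\sum_{j=1}^kc_jx^{j+1}/s_k$ solves (7.1).*

**Proof.** The accuracy test implies $-g(x^{k+1})\in\partial_{\epsilon_k}(-d+\delta_C)(\pi^{k+1})$. So $\{\pi^k\}$ satisfies (3.1)–(3.3) with $\eta_k=c_k\epsilon_k$, and Theorem 4.3 gives the assertions about the multipliers.

For (b) we use the usual ergodic argument; cf. [TsB93, Lau26]. Let $d_*=\max_Cd$ and $\pi\in\mathring C$. Summing the identity in (4.1) gives

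$$\sum_{j=1}^kc_j\langle g(x^{j+1}),\pi-\pi^{j+1}\rangle\le D_h(\pi,\pi^1).$$

By the accuracy test and convexity,

$$L(\check x^k,\pi)\le d_*+\Big[D_h(\pi,\pi^1)+\sum_jc_j\epsilon_j\Big]\Big/s_k.$$

Thus a limit point $x$ satisfies $L(x,\pi)\le d_*$ for all $\pi\in\mathring C$. Hence $g(x)\in C^\circ$ and $f_0(x)\le d_*$, and $x$ is optimal by weak duality. $\square$

**Remark 7.3.** By complementarity, $\Pi_*\cap\mathring C=\emptyset$ whenever there is no duality gap and (7.1) has a solution with $g(x)\ne0$. With the kernel (2.3), Algorithm 7.1 is a multiplier method for convex semidefinite programs with a real-analytic penalty function. Under the assumptions of this section, its multipliers converge for any fixed penalty parameter and summable errors whenever a dual solution exists.

## A Appendix

**Proof of Lemma 5.2.** For $Y\in\mathbb Y$ and $\theta\in\mathbb R^2$, (5.2) gives

$$\langle\Gamma(\beta,T),X(Y,\theta/\sqrt T)\rangle=\langle A,Y\rangle+2\beta^TY\theta-\theta^TY\theta.\tag{A.1}$$

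For $\theta=\beta$ the right side equals $\langle A_\beta,Y\rangle$.

(a) Suppose that $|\beta^j|\to\infty$ along a subsequence. Fix $Y\in\mathcal D$ and take $\theta=\beta^j/|\beta^j|$. Then (A.1) and (5.1) give $h^*(\Gamma^j)\to\infty$, a contradiction.

Now let $\beta$ be a limit point of $\{\beta^j\}$. Taking $\theta=\beta^j$, we get $G+\tau\ge\langle A_\beta,Y\rangle-g(Y)$ for all $Y\in\mathcal D$. By continuity this also holds for $Y=Y^0$, where it reads $G+\tau\ge G-\tau Y^0_{11}+\beta^TY^0\beta$. So $\beta\in\mathcal B$.

(b) Let $X^j$ maximize $\langle\Gamma^j,\cdot\rangle-h$ over the closed unit ball around $X(Y_\beta,0)$, and let $v_j$ be the maximum. Use the trial points $X(Y,\beta^j/\sqrt{T_j})$ with $Y\in\mathcal D$ near $Y_\beta$. By (A.1), (5.1) and continuity of $g$ at $Y_\beta$,

$$\liminf_jv_j\ge\langle A_\beta,Y_\beta\rangle-g(Y_\beta)=g^*(A_\beta).\tag{A.2}$$

Let $Q_j=[M(\beta^j)^T\ \ {-\sqrt{T_j}}\,I]^T$. Completing the square in (5.2) gives

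$$v_j=\langle A_{\beta^j},Y^j\rangle-h(X^j)-r_j,\qquad r_j=\operatorname{tr}(Q_j^TX^jQ_j)\ge0.$$

Since $h$ is bounded below on the ball, $\{r_j\}$ is bounded. Consider any convergent subsequence of $\{X^j\}$. As $r_j/T_j\to0$, its limit has $z=0$, and so equals $X(\hat Y,0)$ for some $\hat Y$. By closedness of $h$, along this subsequence

$$\limsup_j(v_j+r_j)\le\langle A_\beta,\hat Y\rangle-g(\hat Y)\le g^*(A_\beta).$$

Comparison with (A.2) gives $\hat Y=Y_\beta$. Hence $X^j\to X(Y_\beta,0)$, $r_j\to0$ and $v_j\to g^*(A_\beta)$ along the whole sequence.

For large $j$ the point $X^j$ is interior to the ball, and so is a global maximizer. Thus $v_j=h^*(\Gamma^j)$ and $\Gamma^j\in\partial h(X^j)$, which means that $X^j\in\mathring C$ and $\Gamma^j=\nabla h(X^j)$.

Finally, $|X^jQ_j|^2\le|X^j|\,r_j\to0$. The two blocks of $X^jQ_j$ are

$$M\big(Y^j\beta^j-\sqrt{T_j}\,y^j\big)\qquad\text{and}\qquad M(y^j)^TM(\beta^j)-\sqrt{T_j}\,Z^j.$$

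Since $Y^j\to Y_\beta$ and $y^j\to0$, the last two limits follow. $\square$

## References

- [Att96] H. Attouch, *Viscosity solutions of minimization problems*, SIAM J. Optim. **6** (1996) 769–806.
- [AuT06] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim. **16** (2006) 697–725.
- [BBT17] H. H. Bauschke, J. Bolte and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications*, Math. Oper. Res. **42** (2017) 330–348.
- [BeT03] A. Beck and M. Teboulle, *Mirror descent and nonlinear projected subgradient methods for convex optimization*, Oper. Res. Lett. **31** (2003) 167–175.
- [BoP22] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Programming **195** (2022) 553–603.
- [Bre67] L. M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, U.S.S.R. Comput. Math. and Math. Phys. **7** (1967) 200–217.
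- [CeZ92] Y. Censor and S. A. Zenios, *Proximal minimization algorithm with D-functions*, J. Optim. Theory Appl. **73** (1992) 451–464.
- [CFS26] H. Chen, J. Fan and A. M.-C. So, *A unified framework for iterate convergence of Bregman proximal methods*, arXiv:2608.05536, 2026.
- [ChT93] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. **3** (1993) 538–543.
- [DMT26] A. De Marchi, Y. Malitsky and A. B. Taylor, *Mirror descent algorithms with logarithmic barriers*, arXiv:2608.22834, 2026.
- [DoT98] M. Doljansky and M. Teboulle, *An interior proximal algorithm and the exponential multiplier method for semidefinite programming*, SIAM J. Optim. **9** (1998) 1–13.
- [Eck93] J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Math. Oper. Res. **18** (1993) 202–226.
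- [FOS09] O. P. Ferreira, P. R. Oliveira and R. C. M. Silva, *On the convergence of the entropy-exponential penalty trajectories and generalized proximal point methods in semidefinite optimization*, J. Global Optim. **45** (2009) 211–227.
- [ISC99] A. N. Iusem, B. F. Svaiter and J. X. da Cruz Neto, *Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds*, SIAM J. Control Optim. **37** (1999) 566–588.
- [Kiw95] K. C. Kiwiel, *Proximal minimization methods with generalized Bregman functions*, WP-95-024, IIASA, Laxenburg, 1995. Journal version in SIAM J. Control Optim. **35** (1997) 1142–1168.
- [Lau26] E. Laude, *All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization*, arXiv:2602.15710, 2026.
- [LeM96] N. Lehdili and A. Moudafi, *Combining the proximal algorithm and Tikhonov regularization*, Optimization **37** (1996) 239–252.
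- [NeN94] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
- [Pau24] E. Pauwels, *On the nature of Bregman functions*, Oper. Res. Lett. **57** (2024); arXiv:2302.02689.
- [Roc70] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
- [SoS00] M. V. Solodov and B. F. Svaiter, *An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions*, Math. Oper. Res. **25** (2000) 214–230.
- [TsB93] P. Tseng and D. P. Bertsekas, *On the convergence of the exponential multiplier method for convex programming*, Math. Programming **60** (1993) 1–19.
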